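# Monte-Carlo Approximation Algorithms for Recursively Defined Events and Multiterminal Network Reliability

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multiterminal reliability of a network is the probability that a given set of terminals stays connected when edges fail independently. We give a fully polynomial randomized approximation scheme for this quantity in planar networks whose terminals lie on a bounded number of faces. The number of terminals and the edge probabilities are unrestricted. The scheme also applies to directed networks, to surfaces of bounded genus, and to the probability that at least $\ell$ terminals receive a signal by given deadlines, when times are integers written in unary. These results follow from a general algorithm for increasing events that are defined recursively by unions and intersections. Approximation schemes for decomposable circuits require the two sides of each intersection to depend on fixed disjoint sets of variables. We allow both sides to depend on all the variables. We require instead that every satisfying assignment of every event have a short derivation whose intersections can be separated by decision trees from a family of polynomial size. The algorithm does not need to know these trees.

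## 1. Introduction

Let $x_1,\dots,x_n$ be independent boolean variables and let $F$ be an event. An *$\varepsilon,\delta$ approximation algorithm* for $\Pr[F]$ outputs a number $\tilde Y$ with

$$\Pr\big[(1-\varepsilon)\Pr[F]\le \tilde Y\le(1+\varepsilon)\Pr[F]\big]\ge 1-\delta .$$

Throughout, $0<\varepsilon,\delta<1$. Karp, Luby and Madras [KLM] gave such an algorithm when $F$ is presented as a list of clauses in disjunctive normal form. They also pointed out the obstacle to using it for network reliability: the clauses of a network event are usually too numerous to list.

The clauses of the multiterminal reliability problem are the Steiner trees of the terminals. If the edge probabilities are small enough, an approximation to the reliability reveals the size of a smallest Steiner tree. Finding that size is NP-hard even in planar graphs [GaJ], so some restriction is necessary. The classical tractable case of the Steiner problem is a planar graph with its terminals on a bounded number of faces [EMV]. We show that reliability can be approximated in this case too. Exact computation is #P-hard already for two terminals in a planar graph [Pr].

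**Multiterminal Reliability Theorem (planar case).** *Consider a directed or undirected planar network with a source, rational edge probabilities, and any number of terminals lying on $f$ given faces. There is an $\varepsilon,\delta$ approximation algorithm for the probability that the source reaches every terminal. Its running time is $N^{O(f)}$ times a polynomial in $1/\varepsilon$ and $\ln(1/\delta)$, where $N$ is the length of the input.*

The full statement is in Section 6. To our knowledge, no polynomial time algorithm was known even for undirected planar networks with all terminals on the outer face.

Earlier work treats the following cases.

- Karp and Luby [KL] approximate the *failure* probability of planar multiterminal networks when edge failures are sufficiently rare.
- When every vertex of an undirected network is a terminal, Karger [Ka] approximates the failure probability, and Guo and Jerrum [GuJ] approximate the reliability.
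- Two-terminal reliability was first approximated in acyclic networks [ACJR, FG], and recently in all networks by Feng, Fu and Guo [FFG]. Chen and Liu [CL] extend this to disjoint linkages between two sets of vertices.
- Meel and de Colnet [MC] count the satisfying assignments of decomposable circuits (DNNF), in which the two inputs of each AND gate use disjoint sets of variables.

Our problem combines the difficulties met in [FFG] and [MC]. The recursion branches, and its branches depend on the same variables.

Our main result, the Rule System Theorem of Section 5, handles this combination without reference to networks. Its ingredients have the following sources.

- The algorithm simulates reversible pairwise reactions in a population, as in quadratic dynamical systems [RSW].
- The weights are adjusted gradually, as in [JSV] and the first version of [FFG].
- The probability of a subproblem is played against the probability of completing it, as in [MC, FFG].
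- Coordinates are exchanged along a decision tree, as in [OSSS, Gl].
- In place of a mixing time bound we use local stationarity [LMRRW] and the conditioning argument of [RT].

## 2. Why the Direct Approaches Are Slow

Sampling assignments independently takes about $1/\Pr[F]$ trials, and $\Pr[F]$ may be exponentially small. The coverage algorithm of [KLM] samples a clause, then an assignment satisfying it, and corrects for the number of clauses satisfied. Even if Steiner trees could be sampled without being listed, this correction could be exponentially large.

A more promising idea is to follow the dynamic program for Steiner trees and to build a sample for a large event from samples for two smaller ones. Each combination, however, may distort the distribution by a polynomial factor. Even for a balanced recursion, multiplying these factors gives only a quasi-polynomial bound.

We avoid the multiplication by making every combination reversible. The analysis can then choose how a satisfying assignment is taken apart, and it can use the whole assignment to make that choice. With the right choice, the distortion of each part is bounded by a single polynomial, whatever its depth (Lemma 3 in the Appendix).

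## 3. Adaptive Rule Systems

Let $\Pr[x_i=1]=p_i$, where $p_i\in(0,1]$ is rational, and write $p(x)$ for the probability of the vector $x$. An event is *increasing* if changing a 0 to a 1 cannot destroy it. We use Harris's inequality [Ha]: increasing events $A,A'$ satisfy $\Pr[A\cap A']\ge\Pr[A]\Pr[A']$.

A **rule system** consists of the following.

1. A list of nonempty increasing events $E_g\subseteq\{0,1\}^n$, with a polynomial time membership test. We write $P_g=\Pr[E_g]$.
2. A sublist of *basic* events. Each is given explicitly as a conjunction of variables. The empty conjunction $\top$ is allowed.
3. A list of *rules* $\rho=(g;g_1,g_2)$, each satisfying $E_{g_1}\cap E_{g_2}\subseteq E_g$.

Let $m$ be the total number of events and rules. The rules may be cyclic, and $E_{g_1}$ and $E_{g_2}$ may depend on the same variables.

Let $z\in E_g$. A **derivation** of $g$ for $z$ is a finite binary tree in which each node $\omega$ carries an event and a set $Q(\omega)$ of variables, subject to three conditions.

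- The root carries $g$ and the set of all variables.
- The events at an internal node and at its two children form a rule, and the sets of the children partition the set of the node.
- Each leaf $\omega$ carries a basic event whose variables belong to $Q(\omega)$ and are true in $z$.

By induction from the leaves, we have the following fact.

$$\text{Every vector that agrees with } z \text{ on } Q(\omega) \text{ belongs to the event at } \omega. \tag{1}$$

A **sorter** is a decision tree that reads each variable exactly once and gives it a color 0, 1 or 2 *before* reading it. The next variable and its color may depend arbitrarily on the values already read. A sorter *separates* an internal node of a derivation for $z$ if, on input $z$, its colors 1 and 2 are exactly the sets of the first and second child.

The system is **$M$-adaptive** if for each event $g$ there is a family of at most $M$ sorters with the following property. Every $z\in E_g$ has a derivation of $g$ with at most $M$ nodes, each internal node of which is separated by some sorter of the family. This condition does not involve the probabilities $p_i$, and the sorters need not be efficiently computable.

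**Example 1.** A monotone decomposable circuit gives an adaptive system whose sorters use fixed colorings. An AND gate divides its variables between its inputs, and a rule $(g;g_1,\top)$ hands the variables not used by $g_1$ to $\top$. Monotone DNF formulas are a special case.

**Example 2.** Search a directed network from a source, and fix a vertex $u$. Just before an arc is read, it is known whether its tail is a descendant of $u$ in the search tree. The arc may therefore be colored accordingly. This one sorter can produce exponentially many different partitions of the arcs.

## 4. The Reaction Algorithm

Fix a target event $g_0$ of an $M$-adaptive system. In this section we assume that we have rough estimates $L_g$ with

$$P_g/8\le L_g\le 8P_g\qquad\text{for every } g. \tag{2}$$

From these we obtain a sharper estimate of $P_{g_0}$. Section 5 removes the assumption.

Let $\eta=1/(2^{18}m(n+1))$. The algorithm maintains $S$ *slots*, each holding one of the following contents. Only vectors of positive probability are used.

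| Content | Condition | Weight | Mass |
|---|---|---|---|
| $\varnothing$ | none | $1$ | $1$ |
| $(*,x)$ | $x\in E_{g_0}$ | $w_*=1/(800L_{g_0})$ | $w_*\,p(x)$ |
| $(g,x)$ | $x\in E_g$ | $w_g=\eta/L_g$ | $w_g\,p(x)$ |
| $(\rho,i,x,y)$ | see (3) | $w_g$ | $w_g\,p(x)p(y)$ |

In the last row, $\rho=(g;g_1,g_2)$ is a rule, $0\le i\le n$, and the condition is

$$(y_1,\dots,y_i,x_{i+1},\dots,x_n)\in E_{g_1}\quad\text{and}\quad x\in E_{g_2}. \tag{3}$$

For $i=0$ the one vector $x$ satisfies both events. For $i=n$ each event has its own vector.

A *move* acts on an ordered pair of slots and may be made in either direction. In all moves except the fourth, the second slot must be empty and stays empty.

1. $(*,x)\leftrightarrow(g_0,x)$.
2. For each rule $\rho=(g;g_1,g_2)$: $(g,x)\leftrightarrow(\rho,0,x,y)$. Going right, $y$ is drawn from $p$. Going left, it is discarded.
3. For each rule $\rho$ and each $1\le i\le n$, two moves $(\rho,i-1,x,y)\leftrightarrow(\rho,i,x',y')$. In one of them $(x',y')=(x,y)$. In the other, $x_i$ and $y_i$ are exchanged.
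4. For each rule $\rho=(g;g_1,g_2)$: $\big[(\rho,n,x,y),\ \varnothing\big]\leftrightarrow\big[(g_1,y),\ (g_2,x)\big]$.
5. For each basic event $g$: $(g,x)\leftrightarrow\varnothing$. Going left, $x$ is drawn from $p$ conditioned on $E_g$.

The *weight of a side* of a move is the product of the weights of its two slots. The one exception is the left side of move 5, whose weight is $w_gP_g$. This number is known exactly, because $g$ is a conjunction.

Let $J\le 6m(n+1)$ be twice the number of moves, and put

$$B=\frac{64J}{\eta^2},\qquad \zeta=\frac1{15M^2B},\qquad H=2n+m(n+1)+2,$$

$$S=1+\lceil 2H/\zeta^2\rceil,\qquad \tau=\lceil S/\zeta^2\rceil .$$

All of $B$, $1/\zeta$, $S$ and $\tau$ are polynomial in $n,m,M$.

**Reaction Algorithm (one trial).**

> make all $S$ slots empty
>
> **step:**
> - with probability $1/(\tau+1)$, go to **finish**
> - choose uniformly an ordered pair of distinct slots
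> - choose uniformly a move and a direction
> - if the slots have the required form and the proposed contents satisfy their conditions, make the move with probability $\min(1,\ \text{weight of new side}/\text{weight of old side})$
> - go to **step**
>
> **finish:** output 1 if slot 1 holds a content of the form $(*,x)$, and 0 otherwise

**Reaction Algorithm Theorem.** *Suppose that the system is $M$-adaptive and that (2) holds. Then the probability $q$ that a trial outputs 1 satisfies*

$$\tfrac12\,w_*P_{g_0}\ \le\ q\ \le\ 3\,w_*P_{g_0}.$$

*Proof.* In the Appendix. □

## 5. An $\varepsilon,\delta$ Approximation Algorithm for Rule Systems

**Rule System Theorem.** *Given $M$, an $M$-adaptive rule system, and rational probabilities $p_i\in(0,1]$, there is an $\varepsilon,\delta$ approximation algorithm for the probability of any event of the system. Its running time is polynomial in $n$, $m$, $M$, the bit length of the $p_i$, $1/\varepsilon$ and $\ln(1/\delta)$.*

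*Proof.* There are three steps.

*Sharpening the estimates.* Under (2) we have $q\ge1/12800$. By the zero–one estimator theorem of [KLM], or any Chernoff bound, the mean $\hat q$ of $O(\ln(1/\delta'))$ independent trials lies in $[2q/3,4q/3]$ with probability at least $1-\delta'$. The new estimate $L'_{g_0}=\hat q/w_*$ then satisfies

$$P_{g_0}/3\le L'_{g_0}\le 4P_{g_0}. \tag{4}$$

Taking each event in turn as the target, we pass from (2) to (4) for all events.

*Removing assumption (2).* Start with every variable having probability 1. Then $P_g=1$ for all $g$, and we set $L_g=1$. In each stage, lower the probability of one variable by a factor of at most 2. The given probabilities are reached after $\sum_i\lceil\log_2(1/p_i)\rceil$ stages.

As a function of one $p_i$, the probability of an increasing event is affine with nonnegative coefficients. A stage therefore multiplies each $P_g$ by a number in $[1/2,1]$. Estimates that satisfy (4) before a stage satisfy (2) after it, and we sharpen them again. At the end, (4) holds for the given probabilities.

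Take $\delta'$ to be $\delta/2$ divided by the number of estimates made. The length of a trial is geometric with mean $\tau$. We may thus cut off all trials at a polynomial length and add at most $\delta/2$ to the error probability.

*Reducing the error to $\varepsilon$.* Take $b=\lceil4/\varepsilon\rceil$ copies of the system on disjoint sets of variables. Let $F_1$ be the first copy of the target. For $2\le j\le b$, add the event $F_j$, the intersection of $F_{j-1}$ with the $j$th copy of the target, together with the corresponding rule.

Derivations in the new system are obtained by joining derivations in the copies. Variables from copies that the root event does not involve are always passed to the first child. Each joining node is separated by a fixed coloring. For a given root event, each old sorter needs at most two extensions to the other copies. Hence the new system is $3bM$-adaptive.

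The first two steps estimate $\Pr[F_b]=P_{g_0}^{\,b}$ within a factor of 4. The $b$th root of this estimate is within a factor $4^{1/b}\le1+\varepsilon/2$ of $P_{g_0}$. We output a sufficiently close rational number. □

## 6. An Application to Multiterminal Reliability

The input is a connected network, directed or undirected, with a cellular embedding in a surface of Euler genus $\gamma$. Planar networks have $\gamma=0$. Each edge works independently with a positive rational probability and has a nonnegative integer transit time.

There is a source $s$, and there are distinct terminals $t_1,\dots,t_k$ with nonnegative integer deadlines $d_1,\dots,d_k$. Each terminal lies on one of $f\ge1$ given faces. A signal leaves $s$ at time 0 and spreads along the working edges. Let $N$ be the length of the input, with times written in unary.

**Multiterminal Reliability Theorem.** *For every $\ell$, there is an $\varepsilon,\delta$ approximation algorithm for the probability that at least $\ell$ terminals receive the signal by their deadlines. Its running time is $N^{O(f+\gamma)}$ times a polynomial in $1/\varepsilon$ and $\ln(1/\delta)$.*

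Ordinary multiterminal reliability is the case in which $\ell=k$ and all times are zero. We prove the theorem by constructing an adaptive rule system.

**Preprocessing.** Replace each undirected edge by two opposite arcs that work independently. This standard step does not change the distribution of the arrival times. Indeed, a shortest path search needs an edge only in the direction leaving the endpoint that it settles first.

Next replace each vertex by a path with one vertex for each incident arc end, in the order of the embedding. Join consecutive vertices in both directions by arcs of probability 1 and transit time 0. Place the source anywhere on its path, and each terminal at a vertex of its path that lies on its given face. The surface is unchanged, and every outdegree is now at most 3. Let $V$ be the new vertex set.

Assign each terminal to one corner of its face. Number the terminals face by face, in boundary order. Put $a=3f+2\gamma$. The embedding is used only through the following fact.

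**Alternation Lemma.** *Let $A$ and $A'$ be vertex-disjoint connected subgraphs, ignoring directions. In the ordered list of the terminals that belong to $A\cup A'$, at most $a$ consecutive pairs have one member in each subgraph.*

*Proof.* Let $f'$ be the number of given faces whose assigned terminals meet both $A$ and $A'$. Around each such face, the terminals in $A\cup A'$ form maximal cyclic runs, alternately in $A$ and $A'$. Let $e$ be the total number of these runs. The list has at most $e+f-1$ changes, so it suffices to prove $e\le2(f+\gamma)$. We may assume $f'\ge1$.

Put a new vertex in each of these faces and join it to one terminal of each run. Contract spanning trees of $A$ and $A'$, and delete everything else in the original network. The result is a connected bipartite multigraph in the surface, with $f'+2$ vertices and $e$ edges.

Consecutive edges at a new vertex lead to different vertices. Hence every boundary walk has length at least 4, and there are at most $e/2$ faces. Euler's inequality gives $(f'+2)-e+e/2\ge2-\gamma$, that is, $e\le 2(f'+\gamma)$. □

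**The rule system.** There is one variable for each arc. Let $D=\max_i d_i$ and $\kappa=11a+9$. A *task* is a tuple $(v,\sigma,I,\ell,U)$ in which

- $v\in V$ and $\sigma\in\{0,\dots,D\}$;
- $I\subseteq\{1,\dots,k\}$ and $\ell\in\{0,\dots,k\}$;
- $U$ is a set of pairs $(u,d)\in V\times\{0,\dots,D\}$ with distinct vertices $u$.

The *complexity* of the task is $|U|$ plus the number of maximal intervals of $I$. We require it to be at most $\kappa$.

The event of the task concerns a signal released at $v$ at time $\sigma$. It says that the signal reaches $u$ by time $d$ for every $(u,d)\in U$, and reaches $t_i$ by time $d_i$ for at least $\ell$ indices $i\in I$. We discard tasks that fail even when all arcs work. The target is $(s,0,\{1,\dots,k\},\ell,\emptyset)$; if it is discarded, the answer is 0.

The basic events are the conjunctions of arcs with a common tail, including $\top$. There are two kinds of rules.

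1. The task $(v,\sigma,I,\ell,U)$ follows from $(v,\sigma,I_1,\ell_1,U_1)$ and $(u,\sigma',I_2,\ell_2,U_2)$ whenever
$$(u,\sigma')\in U_1,\qquad U\subseteq U_1\cup U_2,\qquad \ell\le\ell_1+\ell_2,$$
and $I_1,I_2$ are disjoint subsets of $I$.
2. The triple $(g;g_1,\top)$ is a rule whenever $g$ is a task, $g_1$ is basic, and $E_{g_1}\subseteq E_g$. This is decided by one membership test.

A rule of the first kind is valid because the signal from $v$ arrives at $u$ no later than the second signal is released there. The system has size $N^{O(f+\gamma)}$. It remains to show that it is adaptive.

**Derivations.** A basic event has a derivation with one node. Now fix a task $g=(v,\sigma,I,\ell,U)$ and let $z\in E_g$.

Run Dijkstra's algorithm from $v$, starting at time $\sigma$, with ties broken by a fixed order. Settle only vertices whose arrival time is at most $D$. When a vertex is settled, fix its parent and read all arcs leaving it. At the end, read the remaining arcs. Let $T$ be the tree of settled vertices and let $\theta(u)$ be the arrival time at $u$. Put

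$$K=\{i\in I:\ t_i\in T,\ \theta(t_i)\le d_i\}.$$

A *piece* is a connected set $C$ of vertices of $T$. Its *top* $v_C$ is its vertex nearest to $v$ in $T$. Its *holes* are the vertices outside $C$ whose parents are in $C$, and $h(C)$ is their number.

A *run* of $C$ is a maximal sequence of consecutive elements of $K$ that lie in one maximal interval of $I$ and have their terminals in $C$. Define the following.

- $I(C)$ is the union, over the runs of $C$, of the intervals from the first element of the run to the last.
- $\ell(C)$ is the number of $i\in K$ with $t_i\in C$.
- $U(C)$ consists of the pairs $(u,\theta(u))$ for the holes $u$, and the pairs of $U$ whose vertex is in $C$.
- $Q(C)$ is the set of arcs with tail in $C$. If $v\in C$, it also contains the arcs with tail outside $T$.

Label the piece $T$ by $g$, and every other piece by $(v_C,\theta(v_C),I(C),\ell(C),U(C))$.

Cutting a tree arc inside $C$ gives an upper piece $C_1$ and a lower piece $C_2$. The sets $Q(C_1),Q(C_2)$ partition $Q(C)$, and the top of $C_2$ is a hole of $C_1$. The three labels satisfy the conditions for a rule of the first kind, provided that their complexities are at most $\kappa$. We choose the cuts so that they are.

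Put one mark on each vertex that occurs in $U$. For each maximal interval of $I$ that meets $K$, put one mark on $t_i$, where $i$ is its least element in $K$. There are at most $\kappa$ marks, and at most two on any vertex. Let

$$\Phi(C)=(\text{number of marks in } C)+(a+1)\,h(C).$$

A run of $C$ begins either at the least element of $K$ in an interval, or where consecutive terminals indexed by $K$ pass from outside $C$ to inside $C$. In the second case these two terminals are separated by one of the at most $1+h(C)$ tree arcs with exactly one end in $C$. By the Alternation Lemma, each such arc separates at most $a$ consecutive pairs. So the label of a piece $C\ne T$ has complexity at most

$$(\text{number of marks in } C)+a(1+h(C))+h(C)=\Phi(C)+a. \tag{5}$$

We have $\Phi(T)\le\kappa$. Suppose that $\Phi(C)\le\kappa$ and $|C|\ge2$. Charge each hole to its parent, so that $\Phi(C)$ is a sum of vertex weights, each at most $3a+5$.

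Choose a centroid of $C$, that is, a vertex whose removal leaves components of weight at most $\Phi(C)/2$. There are at most four components. Cut the arc between the centroid and the heaviest one. Each side has weight at most $(3\kappa+3a+5)/4$, and the cut creates one new hole. Thus

$$\Phi(C_1),\ \Phi(C_2)\ \le\ \frac{3\kappa+3a+5}{4}+a+1\ =\ \kappa-a .$$

By (5), both labels are tasks, and we can continue until every piece is a single vertex.

The label of a piece $\{u\}$ is implied by the conjunction of the tree arcs leaving $u$. We finish with a rule of the second kind, giving $Q(\{u\})$ to this conjunction and the empty set to $\top$. This completes a derivation with at most $4|V|$ nodes.

**Sorters.** Every piece used has $(a+1)h(C)\le\kappa$, and so has at most ten holes. An internal node of the derivation is therefore described by at most twelve vertices: its top, its holes, and the top of its lower piece if there is one.

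Given these vertices, the sorter performs the search above. When it is about to read an arc leaving a settled vertex, it knows the tree path from $v$ to that vertex. The path determines whether the vertex lies in $C_1$, in $C_2$, or in neither, and hence determines the color of the arc. The arcs read after the search receive the color belonging to $v$. For a rule of the second kind we take $C_1=C$ and $C_2=\emptyset$.

Thus the system is $M$-adaptive with $M=4(|V|+1)^{12}$. The Rule System Theorem completes the proof. □

## 7. An Application to the Isolation of Terminals

Planar duality gives a result for a failure event whose clauses are multiway cuts.

**Isolation Theorem.** *Let $G$ be a connected undirected plane network with $k\ge2$ terminals on one face and positive rational failure probabilities. There is an $\varepsilon,\delta$ approximation algorithm for the probability that no two terminals are connected. Its running time is polynomial in the length of the input, $1/\varepsilon$ and $\ln(1/\delta)$.*

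*Proof.* Add a vertex inside the face and join it by a spoke to each terminal. This divides the face into $k$ faces $\phi_1,\dots,\phi_k$.

Consider the plane graph formed by the spokes and the working edges. No two terminals are connected by working edges if and only if every spoke is a bridge of this graph. An edge is a bridge if and only if its two sides belong to the same face. The event therefore says that $\phi_1,\dots,\phi_k$ are all connected by duals of failed edges.

These $k$ dual vertices lie on a common face of the dual graph, and this remains true when the duals of the spokes are deleted. Apply the Multiterminal Reliability Theorem with $f=1$ and $\gamma=0$. □

## 8. Summary and Open Problems

We have given a polynomial time $\varepsilon,\delta$ approximation algorithm for adaptive rule systems. It approximates multiterminal reliability whenever the genus and the number of terminal faces are bounded. Unless RP = NP, the bound on the number of faces cannot simply be dropped. The polynomials in our analysis have large degree, and we do not claim that the algorithm is practical. As usual, a relative approximation of a probability does not give a relative approximation of its complement.

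We leave a broader question open. Suppose that a minimum weight clause of a monotone formula can be found, for all nonnegative weights, by a given $(\min,+)$ circuit of polynomial size. By [Ju], this amounts to having a monotone circuit in which every minimal clause has a proof that repeats no variable. Can the probability of such a formula always be approximated in polynomial time? Our proof needs, in addition, that the variables of the proofs can be separated by sorters, for every event in the system.

## Appendix: Proof of the Reaction Algorithm Theorem

Write $F=E_{g_0}$. Let $\Omega$ be the set of possible contents of a slot, and let $w(s)$ be the mass of $s\in\Omega$. Put

$$W=\sum_{s\in\Omega}w(s),\qquad \pi=w/W,\qquad W_*=w_*\Pr[F].$$

Since $|\Omega|\le(m(n+1)+2)4^n$, we have $\ln|\Omega|\le H$.

Let $\mathcal T$ be the transition matrix on $\Omega^2$ obtained by attempting a random move in a random direction. For $\alpha=(s,s')$ put $w(\alpha)=w(s)w(s')$.

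A *reaction* $R$ is a move together with values of the vectors occurring in it, such that both sides satisfy their conditions. We write $\alpha_R,\beta_R\in\Omega^2$ for its left and right sides. Let $p(R)=p(x)$ for moves 1 and 5, and $p(R)=p(x)p(y)$ for moves 2, 3 and 4. The *owner* of $R$ is $g_0$ for move 1, the basic event for move 5, and otherwise the first event $g$ of the rule.

**Lemma 1.**

(i) *$1/6400\le W_*\le1/100$ and $W-1\le\frac54W_*$.*

(ii) *There are numbers $c(R)$ such that, for $\alpha\ne\beta$,*

$$w(\alpha)\mathcal T(\alpha,\beta)=w(\beta)\mathcal T(\beta,\alpha)=\sum_{R:\ \{\alpha_R,\beta_R\}=\{\alpha,\beta\}}c(R).$$

*If $R$ has owner $g$, then $c(R)\ge p(R)/(BP_g)$.*

*Proof.* The bounds on $W_*$ follow from (2).

Fix $x_{i+1},\dots,x_n$ and apply Harris's inequality to the first $i$ coordinates. This shows that independent $x,y$ satisfy (3) with probability at most $\Pr[E_{g_1}\cap E_{g_2}]\le P_g$. So the contents with a given $g$, or a given $(\rho,i)$, have total mass at most $8\eta$. There are at most $m(n+1)$ such classes. Their total mass is at most $2^{-15}\le W_*/4$, which proves (i).

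By the acceptance rule, a reaction of type 1, 2, 3 or 4 contributes the same amount in both directions, namely

$$c(R)=\frac{p(R)}J\cdot\min(\text{weights of its two sides}).$$

For types 1, 2 and 3 the minimum is $w_g\ge\eta/(8P_g)$. For type 4, Harris's inequality gives $P_{g_1}P_{g_2}\le P_g$, so $w_{g_1}w_{g_2}\ge\eta^2/(64P_g)$.

For type 5 the contribution in both directions is

$$c(R)=\frac{p(x)}{JP_g}\min(w_gP_g,1)\ge\frac{\eta\,p(x)}{8JP_g}.$$

In each case $c(R)\ge p(R)/(BP_g)$. □

**Lemma 2.** *Fix a sorter. For each coordinate and each color, fix a permutation of three objects. Let $z,r,r'$ be independent with distribution $p$. Run the sorter on $z$, and permute each triple $(z_i,r_i,r'_i)$ according to $i$ and its color. The three resulting vectors are again independent with distribution $p$.*

*Proof.* The input can be recovered from the output by running the sorter again. The values of $z$ recovered so far determine the next coordinate $i$ and its color. We can then undo the permutation at $i$ and read $z_i$. So the map is a bijection on triples of vectors. It preserves $p(z)p(r)p(r')$. □

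We now associate a random collection of reactions with a random $z\in F$. This *dismantling* is used only in the analysis.

Draw $z$ from $p$ conditioned on $F$, and take the derivation guaranteed by adaptivity. Use move 1 to pass from $(*,z)$ to $(g_0,z)$, and place this content at the root. Suppose that a node has received the content $(g,x)$.

- At a leaf, remove the content by move 5.
- At an internal node with rule $\rho=(g;g_1,g_2)$, let $Q_1,Q_2$ be the sets of the children. Apply move 2 with a fresh $y$. Apply move 3 for $i=1,\dots,n$, exchanging $x_i$ and $y_i$ exactly when $i\in Q_1$. Apply move 4, and pass the two contents to the children.

The following property holds by induction from the root.

$$\begin{gathered}\text{Given } z, \text{ the vector at a node } \omega \text{ agrees with } z \text{ on } Q(\omega),\\ \text{and its other coordinates are independent with probabilities } p_i.\end{gathered} \tag{6}$$

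We do not claim that vectors at different nodes are independent.

Throughout the exchanges, $(y_1,\dots,y_i,x_{i+1},\dots,x_n)$ agrees with $z$ on $Q_1$, and $x$ agrees with $z$ on $Q_2$. By (1), every step is a valid reaction.

**Lemma 3.** *The expected number of times that the dismantling uses a reaction $R$ is at most $3M^2B\,c(R)$.*

*Proof.* Let $g$ be the owner of $R$. By Lemma 1 it suffices to prove the bound $3M^2p(R)/P_g$. This is immediate for move 1, and for move 5 at the root. Each of these contributes at most $p(R)/P_g$.

Define the *completion event*

$$C_g=\{x:\ \text{every } x'\ge x \text{ that lies in } E_g \text{ also lies in } F\}.$$

It is increasing, and $C_g\cap E_g\subseteq F$. By Harris's inequality,

$$\Pr[C_g]/\Pr[F]\le1/P_g. \tag{7}$$

Suppose that a node $\omega$ carries $g$, and that $z^\circ$ agrees with $z$ outside $Q(\omega)$. Then $z^\circ\in C_g$. To see this, take $x'\ge z^\circ$ in $E_g$. It satisfies the event at $\omega$ and the events at all leaves not below $\omega$. The rules then imply that it satisfies the event at the root.

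Let $R$ be of type 2, 3 or 4, with rule $\rho$. Choose a content $(\rho,i,x,y)$ that occurs in $R$, and fix a sorter of the family. Take independent, unconditioned $z,r,r'$, and transform them as follows.

1. Exchange the coordinates of colors 1 and 2 between the first and second vectors.
2. Exchange the coordinates $j\le i$ of color 1 between the second and third vectors.

Call the result $(Z^\circ,X,Y)$.

Suppose that $z\in F$ and that this sorter separates a node with rule $\rho$ in the derivation for $z$. Then $Z^\circ\in C_g$. Moreover, by (6), the distribution of $(X,Y)$ given $z$ is that of the pair held at this node after step $i$ of the exchanges.

There are at most $M$ nodes and at most $M$ sorters. So the expected number of uses of $R$ is at most

$$\frac{M}{\Pr[F]}\sum_{\text{sorters}}\Pr[Z^\circ\in C_g,\ X=x,\ Y=y]\ \le\ \frac{M^2\Pr[C_g]\,p(x)p(y)}{\Pr[F]}\ \le\ \frac{M^2p(R)}{P_g},$$

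by Lemma 2 and (7).

Finally consider move 5 at a leaf other than the root. The set of this leaf is color class 1 or 2 of some sorter. Exchange just that class between $z$ and $r$, and argue in the same way. There are at most $2M$ choices of sorter and class, so these leaves contribute at most $2M^2p(R)/P_g$. □

For a distribution $\lambda$ on $\Omega^2$, define its *imbalance* by

$$A(\lambda)=\frac12\sum_{\alpha,\beta}\big|\lambda(\alpha)\mathcal T(\alpha,\beta)-\lambda(\beta)\mathcal T(\beta,\alpha)\big| .$$

The function $A$ is convex, and $|A(\lambda)-A(\lambda')|\le\|\lambda-\lambda'\|_1$. For a distribution $\nu$ on $\Omega$, let $\nu(*)$ be the total probability of the contents $(*,x)$.

**Lemma 4.** *Every distribution $\nu$ on $\Omega$ satisfies*

$$\nu(*)\ \ge\ W_*\big(\nu(\varnothing)^2-3M^2B\,A(\nu\times\nu)\big).$$

*Proof.* We may assume that $\nu(\varnothing)>0$. Put $u(s)=\nu(s)/(\nu(\varnothing)w(s))$ and $u(s,s')=u(s)u(s')$. Then $u(\varnothing)=1$. By Lemma 1,

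$$A(\nu\times\nu)=\nu(\varnothing)^2\sum_R c(R)\,|u(\alpha_R)-u(\beta_R)| . \tag{8}$$

Define the deficit of a content by $\Delta(s)=\max(0,1-u(s))$. Then $\Delta(\varnothing)=0$ and

$$1-u(s')u(s'')\le\Delta(s')+\Delta(s'').$$

Every reaction has left side $(s,\varnothing)$ and some right side $(s',s'')$. Hence

$$\Delta(s)\le\Delta(s')+\Delta(s'')+|u(\alpha_R)-u(\beta_R)|.$$

The dismantling starts with $(*,z)$ and ends with only empty contents. So $\Delta(*,z)$ is at most the sum of $|u(\alpha_R)-u(\beta_R)|$ over the reactions used. By Lemma 3 and (8),

$$\mathrm E[u(*,z)]\ \ge\ 1-3M^2B\,A(\nu\times\nu)/\nu(\varnothing)^2 .$$

The lemma follows because

$$\nu(*)=\nu(\varnothing)\,W_*\,\mathrm E[u(*,z)]\ \ge\ \nu(\varnothing)^2\,W_*\,\mathrm E[u(*,z)].\qquad\square$$

Let $\xi=(\xi_1,\dots,\xi_S)$ be the contents of the slots at the end of a trial. Its distribution $\mu$ is invariant under permutations of the slots. Let $\mu_1$ be the distribution of $\xi_1$. We write $\mathrm{KL}$ for relative entropy, with natural logarithms. We use Pinsker's inequality in the form $\|\lambda-\lambda'\|_1^2\le2\,\mathrm{KL}(\lambda\|\lambda')$.

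**Lemma 5.**

(i) *$\mathrm{KL}(\mu_1\|\pi)\le\ln W$.*

(ii) *If $\lambda$ is the conditional distribution of $(\xi_1,\xi_2)$ given $\xi_3,\dots,\xi_S$, then $\mathrm E[A(\lambda)]\le\zeta$.*

*Proof.* Let $\mathcal P$ be the transition matrix of one attempted move on a random pair of slots. By Lemma 1 it is reversible with respect to the product distribution $\Pi=\pi^{S}$. Let $\mu_0$ be the point mass at the all-empty state $\xi^0$. The geometric stopping rule gives

$$\mu=\frac1{\tau+1}\mu_0+\frac\tau{\tau+1}\mu\mathcal P,\qquad\text{that is,}\qquad \mu+\tau(\mu-\mu\mathcal P)=\mu_0 .$$

The support of $\mu$ is the communicating class of $\xi^0$. On this class let $\varphi=\ln(\mu/\Pi)$. Summing the last identity against $\varphi$ gives

$$\mathrm{KL}(\mu\|\Pi)+\tau\mathcal D=\varphi(\xi^0)\le S\ln W, \tag{9}$$

where

$$\mathcal D=\sum_{\xi,\xi'}\mu(\xi)\mathcal P(\xi,\xi')\big(\varphi(\xi)-\varphi(\xi')\big).$$

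By symmetry, we may replace $\mathcal P$ in this sum by the matrix $\mathcal T_{12}$ that applies $\mathcal T$ to slots 1 and 2. Let

$$G(\xi,\xi')=\mu(\xi)\mathcal T_{12}(\xi,\xi'),\qquad G'(\xi,\xi')=G(\xi',\xi).$$

Both are probability distributions, and they have the same support. By reversibility, their ratio there is $e^{\varphi(\xi)-\varphi(\xi')}$. Thus $\mathcal D=\mathrm{KL}(G\|G')\ge0$.

Since $\Pi$ is a product, $\mathrm{KL}(\mu\|\Pi)\ge S\,\mathrm{KL}(\mu_1\|\pi)$. So (9) gives (i).

For (ii), Pinsker's inequality, (9) and $\ln W\le1$ give

$$\mathrm E[A(\lambda)]=\tfrac12\|G-G'\|_1\le\sqrt{\mathcal D/2}\le\sqrt{S/\tau}\le\zeta.\qquad\square$$

Lemma 4 concerns two independent slots, whereas the slots in Lemma 5 may be correlated. Conditioning on a suitable number of other slots makes them nearly independent.

**Corollary 6.** *There is a random distribution $\nu$ on $\Omega$ with $\mathrm E[\nu]=\mu_1$ and $\mathrm E[A(\nu\times\nu)]\le2\zeta$.*

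*Proof.* For $0\le j\le S-2$, let $\mathcal I_j$ be the conditional mutual information of $\xi_1$ and $\xi_2$ given the $j$ slots $\xi_3,\dots,\xi_{j+2}$. By symmetry and the chain rule, $\sum_j\mathcal I_j$ is the mutual information of $\xi_1$ and $(\xi_2,\dots,\xi_S)$. This is at most $\ln|\Omega|\le H$. Choose $j$ with $\mathcal I_j\le H/(S-1)$.

Let $\lambda_j$ be the conditional distribution of $(\xi_1,\xi_2)$ given these $j$ slots. Its two marginals are equal; call them $\nu$. By Pinsker's and Jensen's inequalities,

$$\mathrm E\,\|\lambda_j-\nu\times\nu\|_1\le\sqrt{2\mathcal I_j}\le\zeta .$$

The distribution $\lambda_j$ is a conditional expectation of the distribution $\lambda$ of Lemma 5. By convexity, $\mathrm E[A(\lambda_j)]\le\zeta$. Adding the two bounds proves the corollary. □

**Proof of the Reaction Algorithm Theorem.** For every function $\psi$ on $\Omega$, the variational inequality for relative entropy states that

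$$\mathrm E_{\mu_1}[\psi]\le\mathrm{KL}(\mu_1\|\pi)+\ln\mathrm E_\pi[e^\psi].$$

Take $\psi$ to be the indicator of a set $\Omega'\subseteq\Omega$. Lemma 5(i) gives

$$\mu_1(\Omega')\le (W-1)+(e-1)\,w(\Omega'). \tag{10}$$

First let $\Omega'$ consist of the contents $(*,x)$. By Lemma 1,

$$q=\mu_1(*)\le\big(\tfrac54+e-1\big)W_*\le3W_* .$$

Next let $\Omega'$ consist of all nonempty contents. Then (10) gives $\mu_1(\varnothing)\ge1-e(W-1)\ge0.96$.

Apply Lemma 4 to the random distribution of Corollary 6 and take expectations. Since $\mathrm E[\nu(\varnothing)^2]\ge\mu_1(\varnothing)^2$, we obtain

$$q\ \ge\ W_*\big(0.96^2-6M^2B\zeta\big)\ =\ W_*\big(0.96^2-0.4\big)\ \ge\ \tfrac12W_*.\qquad\square$$
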